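# Root-$n$ Covariance Estimation from Non-Gaussian Functional Snippets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional snippets show each subject on a short subinterval only, so no data bear directly on the covariance away from the diagonal. Existing methods restrict the covariance until its diagonal band determines the rest. We show that this is unnecessary when the principal component scores are independent and non-Gaussian. We consider nonparametric classes of infinite rank, with finitely smooth eigenfunctions and eigenvalues of order $k^{-a}$, $a>1$, in which the band does not determine the covariance. From $n$ subjects per window and $m\ge m_0$ noisy visits per subject, the whole covariance can be estimated with squared error of order $n^{-1}+m^{-(2-1/a)}n^{-\epsilon}$, for some $\epsilon>0$. The windows are fixed but may be arbitrarily short. Snippets therefore give the same rate as complete curves once $m\ge n^{a/(2a-1)}$, and no smaller exponent works for all of these classes. We also describe exactly what snippets identify, and give conditions under which two visits per subject determine the law of the process.

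## 1 Introduction

Principal component analysis, regression and classification of random curves all start from the covariance function. When $n$ curves are seen in full, the sample covariance has squared $L^2$ error of order $1/n$. This rate survives noisy discrete sampling if the sampling is dense enough (Zhang and Wang, 2016). Many longitudinal studies, however, follow each subject over a small part of the age range. If the domain is $[0,1]$ and follow-up lasts at most $\delta$, nobody is seen at both $s$ and $t$ unless $(s,t)$ lies in the band $\mathcal T_\delta=\{|s-t|\le\delta\}$. Lin, Wang and Zhong (2021) call such data functional snippets. They ask how, and how fast, a covariance of infinite rank and finite smoothness can be estimated from them.

The available answers all extend the covariance from the band. Delaigle and Hall (2016) use a Markov approximation. Descary and Panaretos (2019) assume finite rank and analytic eigenfunctions, and Zhang and Chen (2022) also rely on low rank. Delaigle et al. (2021) assume that the process is linearly predictable from a subinterval, while Lin and Wang (2022) take the correlation to be parametric. Lin, Wang and Zhong (2021) unify such conditions through $\mathcal T_\delta$-identifiable families, whose members are determined by their values on the band, and regard this as the minimal requirement. Waghmare and Panaretos (2022) show that a completion from overlapping windows is unique only when the process is a deterministic linear function of its restriction to one window. For other processes they estimate a canonical completion of Markov type.

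Identifiability from the band is indeed necessary for Gaussian processes, and for methods that use only second moments. It is not necessary in general. We assume that the principal component scores are independent, as is often done in functional data analysis (Müller and Yao, 2008; Delaigle and Hall, 2010), and that they are not Gaussian. Higher cumulants on one window then reveal the restriction of each individual eigenfunction to that window. These pieces can be matched on overlaps and joined, and no function is ever extrapolated.

On one window this is an overcomplete independent component problem. For finitely many sources, identifiability is classical (Kagan, Linnik and Rao, 1973; Eriksson and Koivunen, 2004; see also Wang and Seigal, 2024). Lines of zeros of the characteristic function, which we use below, appear in that setting in Xiao et al. (2026). Independent components of complete curves are studied by Gutch and Theis (2012) and Virta et al. (2020). Barak, Kelner and Steurer (2015) and Ma, Shi and Steurer (2016) use tensors of high order to separate an overcomplete system with bounded frame operator. Theorem 1.5 of the latter paper is the result closest to our stability bound. It concerns finitely many components of equal weight, and its error has a term that vanishes only as the order grows. A root-$n$ rate needs a Lipschitz bound at fixed order, for infinitely many components whose weights decay, have either sign, and may vanish.

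This paper makes three contributions. First, we determine what snippets identify when the scores are independent (Theorem 1). Second, we prove the required Lipschitz bound and obtain an estimator of the whole covariance that attains the parametric rate (Theorem 2). To our knowledge, this rate was not previously available from snippets for a nonparametric class of infinite rank. Third, we show that the power of $n$ in the required number of visits is sharp across our classes (Theorem 3).

## 2 Methodology

### 2.1 Model

Let
$$X(t)=\mu(t)+\sum_{k\ge1}\lambda_k^{1/2}\xi_k\phi_k(t),\qquad \gamma=\sum_{k\ge1}\lambda_k\,\phi_k\otimes\phi_k. \tag{1}$$
The $\phi_k$ are orthonormal in $L^2[0,1]$. The $\lambda_k>0$ are summable and need not be distinct or sorted. The $\xi_k$ are independent, with mean zero and variance one.

The *windows* are closed intervals $I_1,\dots,I_B$, $B\ge2$, with union $[0,1]$. Each overlap $J_b=I_b\cap I_{b+1}$ has positive length, $0$ lies only in $I_1$, and $1$ lies only in $I_B$. Put $\Omega=\bigcup_bI_b^2$. Every band $\mathcal T_\delta$ contains a set of this form.

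For each window we observe $n$ independent subjects through
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m.$$
The times are independent and uniform on the window. The errors are independent and identically distributed, with mean zero and variance $\sigma^2$. Curves, times and errors are mutually independent, and different windows have independent samples. A *model* specifies $\mu$, the pairs $(\lambda_k,\phi_k)$, and the laws of the scores and errors. All of these are unknown.

### 2.2 Local Cumulants

Fix a window $I$, and write $\kappa_q$ for the $q$th cumulant. For $q\ge2$ and $v_1,\dots,v_q\in L^2(I)$, the joint cumulant of the variables $\langle v_j,X\rangle$ is
$$\Psi_q(v_1,\dots,v_q)=\sum_k\kappa_q(\xi_k)\lambda_k^{q/2}\prod_{j=1}^q\langle v_j,\phi_k\rangle. \tag{2}$$
For $\mathbf v=(v_1,\dots,v_{q-1})$, let $\Psi_q(\mathbf v)\in L^2(I)$ represent this form in its last argument. Appendix A constructs tuples $\mathbf v$, called *filters*, which retain one term of (2) and suppress the others.

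Fix an integer $r\ge2$. Let $e_1,e_2,\dots$ be the basis of $L^2(I)$ obtained by successively orthonormalizing the nested spaces of splines of degree $r$ with dyadic knots. For real $p>0$, let $\Pi_p$ project onto $\operatorname{span}\{e_j:j\le p\}$. The Jackson and Bernstein inequalities (DeVore and Lorentz, 1993) give
$$\|h-\Pi_ph\|\le Cp^{-r}\|h\|_{H^r(I)},\qquad \|\Pi_ph\|_{H^1(I)}\le Cp\|h\|. \tag{3}$$
Let $E(k,L)$ be the range of $\Pi_{Lk}-\Pi_{k/L}$.

To estimate (2) we adapt the roots-of-unity formula of Good (1975). Take $q$ subjects from the window, and disjoint sets $S_1,\dots,S_q$ of $m'=\lfloor m/q\rfloor$ visit numbers each. With $\omega$ a primitive $q$th root of unity, put
$$Z_j(v)=\frac{|I|}{m'}\sum_{i=1}^q\omega^i\sum_{l\in S_j}Y_{il}\,v(T_{il}),\qquad U_q(v_1,\dots,v_q)=\frac1q\operatorname{Re}\prod_{j=1}^qZ_j(v_j). \tag{4}$$
This statistic is unbiased for (2), whatever the mean and the error law. Disjoint sets of subjects give independent copies of it.

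We combine copies by the median of means (see Hsu and Sabato, 2016). The copies are averaged within blocks of equal size. The estimate is the block mean around which the smallest ball contains more than half of the block means.

### 2.3 Covariance Function

Let $\mathcal C$ be one of the classes $\mathcal P,\mathcal P_1,\mathcal P_2$ of Section 3.2. The estimator uses a range of orders $\mathcal Q=\{q_0,\dots,q_1\}$ and a small constant $\tau$. These are chosen in Appendix B and do not depend on $n$ or $m$. Put $\epsilon=(a-1)/(32arq_1)$ and
$$K=\big\lceil\min\{(mn^\epsilon)^{1/a},\,n^{1/(2a-1)}\}\big\rceil,\qquad w_k^*=k^{(3a-1)/4}n^{-1/2}+(k/K)^r. \tag{5}$$
Split the subjects of each window into two halves.

*Step 1: screening.* Consider every window, every $q\in\mathcal Q$ and $k\le K$, and every $q$-tuple from a minimal $1/(2q_1)$-net of the unit sphere of $E(k,1/\tau)$. Estimate (2) at this tuple from the first half, by the median of means with $K+\lceil\log n\rceil$ blocks. Let $\mathcal N$ consist of the models in $\mathcal C$ whose values differ from all these estimates by less than $\tau k^{-aq/2}$. Choose any member of $\mathcal N$ as a pilot.

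*Step 2: refinement.* Let $\mathbf v_k$ be the filter for the $k$th eigenfunction of the pilot. From the second half, compute the median of means $\hat S_k$ of $\sum_{j\le K}U_q(\mathbf v_k,e_j)e_j$, with $4\lceil\log_2(2k)\rceil$ blocks. Both $\mathbf v_k$ and $\hat S_k$ depend on the window and on $q$. Choose $\hat P\in\mathcal N$ to minimize, within an additive error of one,
$$\mathcal R(P')=\max_{\text{windows}}\ \max_{q\in\mathcal Q}\ \max_{k\le K}\ \frac{k^{aq/2}\|\hat S_k-\Psi_q'(\mathbf v_k)\|}{w_k^*}, \tag{6}$$
where $\Psi_q'$ belongs to $P'$. Denote the eigenfunctions of $\hat P$ by $\hat\phi_l$.

*Step 3: eigenvalues.* On $I_b^2$, let $\check\gamma_b$ be the average of the copies of $\sum_{i,j\le K}U_2(e_i,e_j)\,e_i\otimes e_j$. For $\mathcal P_1$, let $\mathcal L$ consist of the multiples of the covariance of $\hat P$. For $\mathcal P_2$, let $\mathcal L$ be the closed span of the $\hat\phi_l\otimes\hat\phi_l$. Define
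$$\hat\gamma=\arg\min_{f\in\mathcal L}\sum_b\|\check\gamma_b-f\|^2_{L^2(I_b^2)}.$$

If $\mathcal N$ is empty, let $\hat P$ be a fixed model. If $n$ is too small to form the blocks, report a fixed model. To make the choices measurable, take the first eligible member of a countable subclass that is dense for termwise convergence of eigenvalues, eigenfunctions and score cumulants.

## 3 Theory

### 3.1 Identifiability

Identification needs no differentiability and no rate of eigenvalue decay. We assume the following.

**A.1** The functions $\mu$ and $\gamma$ are continuous, each $X(t)$ is sub-Gaussian, and no $\xi_k$ is Gaussian.

**A.2** Any two eigenfunctions are linearly independent on every open interval.

Write $G_k(z)=\mathbb E\exp(z\lambda_k^{1/2}\xi_k)$.

**Theorem 1.** *Suppose that two models satisfy A.1–A.2 and give the same law of the data for $m=2$. Then $\mu=\mu'$ and, after relabelling and changes of sign,*
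$$\phi_k=\phi_k',\qquad G_k(z)=G_k'(z)\,e^{(\lambda_k-\lambda_k')z^2/2},\qquad \sum_k(\lambda_k-\lambda_k')\phi_k\otimes\phi_k=0\ \text{ on }\Omega. \tag{7}$$
*Conversely, these relations imply that $X$ and $X'$ have the same law on every window.*

*The two processes then have the same law on all of $[0,1]$ in each of the following cases:*

1. *No score of either model has a Gaussian convolution factor. This holds if every score is bounded.*
2. *Within each model the $\xi_k$ are identically distributed.*
3. *No nonzero summable combination of the $\phi_k\otimes\phi_k$ vanishes on $\Omega$.*

Two noisy visits thus identify as much as continuous noiseless observation of each window. The eigenfunctions are always identified, and only Gaussian parts of the scores can remain hidden.

They do sometimes remain hidden. Let $\Omega\subset\mathcal T_\delta$ with $\delta<1/2$, and let $F\ne0$ be smooth, even, 1-periodic and zero on $[-\delta,\delta]$. For the Fourier basis, $F(s-t)$ is a combination of the $\phi_k\otimes\phi_k$ that vanishes on $\Omega$; compare Descary and Panaretos (2019).

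### 3.2 Convergence Rates

Fix $a>1$, an integer $r\ge a$, and $M\ge1$. Let $\mathcal P$ be the class of models satisfying the following conditions for all $k$.

**B.1** $M^{-1}k^{-a}\le\lambda_k\le Mk^{-a}$, $\|\mu\|_\infty\le M$ and $\sigma^2\le M$.

**B.2** $\|\phi_k\|_\infty\le M$ and $\sup_t|\int_0^t\phi_k|\le M/k$. Also $\|h\|_{H^r}\le Mk^r\|h\|_{L^2}$ for $h\in\operatorname{span}(\phi_1,\dots,\phi_k)$.

**B.3** $\|x\phi_k+y\phi_l\|^2_{L^2(J_b)}\ge(x^2+y^2)/M$ for all $l\ne k$, all real $x,y$ and all $b<B$.

**B.4** $\mathbb E e^{|\xi_k|/M}\le2$, and the Kolmogorov distance between the law of $\xi_k$ and $N(0,1)$ is at least $1/M$.

Condition B.2 says that $\phi_k$ oscillates at a frequency of order $k$. Condition B.3 is a uniform version of A.2 on the overlaps. It involves only two eigenfunctions at a time, so larger collections may be arbitrarily ill conditioned there. No eigengap is assumed.

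As in Theorem 1, the eigenvalues need one more condition. Let $\mathcal P_1\subset\mathcal P$ consist of the models whose $\xi_k$ have a common, unknown law. Let $\mathcal P_2\subset\mathcal P$ consist of the models for which
$$\sum_kc_k^2\le M\Big\|\sum_kc_k\,\phi_k\otimes\phi_k\Big\|^2_{L^2(\Omega)}\qquad\text{for all }c\in\ell^2. \tag{8}$$

**Example 1** (Trigonometric eigenfunctions). For any windows, the Fourier basis and the systems $\sqrt2\sin k\pi t$ and $\sqrt2\sin(k-\frac12)\pi t$ satisfy B.2 and B.3 when $M$ is large. The only nontrivial part of B.2 is Bernstein's inequality. For B.3, each pair is linearly independent on an overlap $J$, and $\|\phi_k\|^2_{L^2(J)}\to|J|$. Distinct frequencies differ by at least $\pi$, and equal frequencies have phases differing by $\pi/2$. As $\max(k,l)\to\infty$, the absolute cosine of the angle between $\phi_k$ and $\phi_l$ on $J$ therefore has upper limit at most $\sup_{x\ge\pi|J|/2}|\sin x|/x<1$.

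**Example 2** (Brownian covariances). The two sine systems also satisfy (8). With frequencies $\omega_k$, the kernel in (8) is $F(s-t)-F(s+t)$, where $F(x)=\sum c_k\cos\omega_kx$. Suppose that its norm on $\Omega$ tends to zero along a sequence of unit vectors $c$. Any weak limit of the functions $F$ is constant on $(0,2)$, and hence zero. The cross term in the squared norm is a Hilbert–Schmidt form in $F$, so it tends to zero. The two remaining terms together dominate a multiple of $\|F\|^2_{L^2(0,1)}=1/2$, a contradiction. Thus $\mathcal P_2$ contains the covariances of Brownian motion and the Brownian bridge, with arbitrary scores satisfying B.4.

Write
$$R_{n,m}(\epsilon)=n^{-1}+m^{-(2-1/a)}n^{-\epsilon}.$$
Our main result is the following.

**Theorem 2.** *There are $m_0$, $\epsilon>0$ and $C$, depending only on $a$, $r$, $M$ and the windows, such that for all $n\ge1$ and $m\ge m_0$ the estimators of Section 2.3 satisfy*
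$$\sup_{\mathcal P_i}\mathbb E\|\hat\gamma-\gamma\|^2_{L^2([0,1]^2)}\le CR_{n,m}(\epsilon),\qquad i=1,2,$$
*and*
$$\sup_{\mathcal P}\mathbb E\sum_k\lambda_k^2\,\inf_{l,\pm}\|\phi_k\pm\hat\phi_l\|^2_{L^2[0,1]}\le CR_{n,m}(\epsilon).$$

**Corollary 1.** *On $\mathcal P_1$ and on $\mathcal P_2$:*

1. *If $m\ge\max\{m_0,n^{a/(2a-1)}\}$, then $\mathbb E\|\hat\gamma-\gamma\|_{L^2}^2\le C/n$.*
2. *If $m\ge m_0$ is fixed, the risk decreases polynomially in $n$.*

The first rate is that of the sample covariance of complete noiseless curves, with no logarithmic loss. For the Brownian covariances it requires $n^{2/3}$ visits. The lengths of the windows affect the constants but not this exponent.

### 3.3 Lower Bounds

**Theorem 3.** *Fix $a$, $r$ and the windows, and let the errors be standard normal. For every $\epsilon>0$ and every integer $m_1$ there are $M_0$ and $c>0$ such that, for $M\ge M_0$ and all $n,m$,*
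$$\inf_{\tilde\gamma}\sup_{\mathcal P_1\cap\mathcal P_2}\mathbb E\|\tilde\gamma-\gamma\|_{L^2}^2\ge cR_{n,m}(\epsilon).$$
*For $m\le m_1$ the left side is at least $c$. Moreover, $\mathcal P_1\cap\mathcal P_2$ contains distinct covariances that agree on $\Omega$.*

Thus if $m\asymp n^\beta$ with $\beta<a/(2a-1)$, no estimator attains the parametric rate once $M$ is large. The dependence of $m_0$ and $\epsilon$ on the class in Theorem 2 cannot be avoided. The last assertion shows that, with the same covariances and Gaussian scores, no consistent estimator would exist. There is no conflict with Theorem 1, because B.3 does not imply A.2.

*Remark 1.* Theorem 2 extends to observed random follow-up intervals, independent of the curves, provided each $I_b$ is covered with positive probability. For a subject whose interval contains $I_b$, extend $v$ by zero in (4) and replace $|I|$ by the length of that interval.

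*Remark 2.* These results concern what is statistically possible. The estimator uses the constants of the class and an exhaustive search, and our $m_0$ is large. For a fixed class below the threshold, we do not determine the best $\epsilon$. Independence of the scores is a substantive assumption, which takes the place of the usual restrictions on the covariance.

## Appendix A: Filters

Fix a window $I$. Norms are in $L^2(I)$, all models belong to $\mathcal P$, and no constant in this appendix depends on $q$.

Call $x_l=\phi_l|_I/\|\phi_l\|$ an *atom of index $l$*. By B.3, $M^{-1/2}\le\|\phi_l\|\le1$. Put $\Delta(x,y)=\min_\pm\|x\pm y\|$ and $\theta=1/(4\sqrt M)$. For unit vectors, $\operatorname{dist}(x,\mathbb Ry)\ge\Delta(x,y)/\sqrt2$. Bessel's inequality and B.3 give, within one model,
$$\sum_l\langle v,x_l\rangle^2\le M\|v\|^2,\qquad \Delta(x_k,x_l)\ge4\theta\quad(k\ne l). \tag{9}$$
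Integration by parts and B.2 give $|\langle h,\phi_l\rangle|\le C\|h\|_{H^1(I)}/l$. Hence (3) and B.2 yield
$$\|x_l-\Pi_px_l\|\le C(l/p)^r,\qquad \|\Pi_px_l\|\le Cp/l. \tag{10}$$
Using (10), choose constants in the following order.

1. Choose $C_0\ge1$ so that any two atoms with $\Delta\le1/2$, possibly from different models, have indices within a factor $C_0$. This follows by taking $p$ to be a large multiple of the smaller index.

2. Choose $L$ so that the projection $z^\circ$ onto $E(k,L)$ of any atom $z$ of index $k$ has norm at least $1/2$. Put $v_0=z^\circ/\|z^\circ\|^2$. Then $\langle v_0,z\rangle=1$ and $\|v_0\|\le2$.

3. Choose $C_1\ge2$ so that every atom $x$ whose index is within a factor $C_0$ of $\ell$ satisfies
$$|\langle v_0,x\rangle|\le C_1\min\{(\ell/k)^r,\ k/\ell\}. \tag{11}$$

4. Put $\rho=1/(16C_0^aC_1)$, $N=2\lceil16M/\rho^2\rceil$, $V=4/\theta$ and $C_2=2C_0C_1/\rho$.

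5. Choose $L_1\ge L$ so that projection onto $E(k,L_1)$ moves every atom with index within a factor $C_2$ of $k$ by at most $\theta/8$.

Let $z'$ be an atom as in item 5 with $\Delta(z,z')\ge\theta$. After projection onto $E(k,L_1)$, the distance from $z$ to the line through $z'$ is at least $\theta/\sqrt2-3\theta/8\ge\theta/4$. So there is $v\in E(k,L_1)$ with
$$\langle v,z\rangle=1,\qquad\langle v,z'\rangle=0,\qquad\|v\|\le V.$$

**Definition 1.** Let $\mathcal Z$ be a list of at most $N/2$ such atoms $z'$. The *filter for $z$ against $\mathcal Z$* is the $(q-1)$-tuple that contains the vector $v$ for each $z'\in\mathcal Z$ twice and has all other entries equal to $v_0$. Its index is $k$.

The pilot filter $\mathbf v_k$ of Step 2 is the filter for the $k$th pilot atom against all other pilot atoms $z'$ with $|\langle v_0,z'\rangle|>\rho/2$. By (9) and (11), this list is eligible.

## Appendix B: Technical Proofs

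**Notation.** Constants $c,C>0$ depend on $a,r,M$ and the windows. In Claims 1 and 2, dependence on $q$ is shown by a subscript. Afterwards $q$ is bounded and the subscript is dropped. Write $\mathbf v(x)=\prod_i\langle v_i,x\rangle$. A sequence $w$ is *admissible* if $w_k$ is nondecreasing, $w_k/k^r$ is nonincreasing, and $w_k\ge(k/K)^r$. The sequence $w^*$ is admissible.

On a window, $\Psi_q=\sum_k\alpha_kx_k^{\otimes q}$ with $\alpha_k=\kappa_q(\xi_k)\lambda_k^{q/2}\|\phi_k\|^q$. To compare two models $P$ and $P'$, pair an atom $x$ of $P$ with an atom $y$ of $P'$ when $\Delta(x,y)<\theta$. By (9), each atom has at most one partner. A *group* is a pair or an unpaired atom. The groups do not depend on $q$.

In a pair, choose the sign of $y$ so that $\|x-y\|=\Delta(x,y)$, and let $\alpha,\alpha'$ be the resulting coefficients. For an unpaired atom, set $x=y$ and give the missing member coefficient zero. The index $\ell(g)$ of a group $g$ is that of its $P$-atom if it has one, and that of its $P'$-atom otherwise. Put
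$$A_g=\alpha x^{\otimes q}-\alpha'y^{\otimes q},\qquad d_g=\ell(g)^{aq/2}\big\{|\alpha-\alpha'|+\max(|\alpha|,|\alpha'|)\|x-y\|\big\}. \tag{12}$$
Then $D:=\Psi_q-\Psi_q'=\sum_gA_g$, and $d_g\le C_q$.

***Proof of Theorem 1.*** The first two moments of the data and continuity give $\mu=\mu'$, and $\gamma=\gamma'$ on $\Omega$.

For $(s,t)\in\Omega$, let $H(u,v)=\mathbb E\exp\{uX(s)+vX(t)\}$, an entire function. Given these visit times, the characteristic function of the two observations is $H(iu,iv)$ times one error factor in $u$ and one in $v$. The two models give the same function for almost all $(s,t)\in\Omega$, and hence for all, by mean-square continuity. Cancel the error factors near the origin and continue analytically. This gives
$$H(u,v)H'(u,0)H'(0,v)=H'(u,v)H(u,0)H(0,v)\qquad\text{on }\mathbb C^2. \tag{13}$$

Each term and each tail of the series in (1) is a conditional expectation of $X(t)-\mu(t)$. By Jensen's inequality they are sub-Gaussian, uniformly for fixed $t$. So $G_k$ is entire of order at most two. It has a zero, since otherwise Hadamard's theorem would make $\xi_k$ Gaussian. The tails tend to zero in mean square, so their moment generating functions tend to one locally uniformly. It follows that the zeros of $H$ are exactly the lines
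$$\{uh(s)+vh(t)=1\},\qquad h\in\mathcal H:=\{\phi_k/z:\ k\ge1,\ G_k(z)=0\},$$
each counted with the multiplicity of $z$.

By A.2, no member of the countable family $\mathcal H$ vanishes on an open interval, and no two members agree on one. Baire's theorem gives a dense set of points at which the members of $\mathcal H$ take distinct nonzero values, and so do those of $\mathcal H'$. Let $s,t\in I_b$ be such points. Comparing the zero lines in (13) that are not parallel to an axis, we obtain, with multiplicities,
$$\{(h(s),h(t)):h\in\mathcal H\}=\{(h'(s),h'(t)):h'\in\mathcal H'\}.$$
For fixed $s$, the partner $h'$ of $h$ is determined by $h'(s)=h(s)$. Varying $t$ gives $h=h'$ on $I_b$. The partners found on $I_b$ and $I_{b+1}$ agree on $J_b$, so they are the same function. Hence $\mathcal H=\mathcal H'$ as families on $[0,1]$.

The eigenfunctions therefore agree up to order and sign, and after relabelling $G_k$ and $G_k'$ have the same zeros. By Hadamard's theorem their ratio is the exponential of a quadratic, which the first two moments determine. This proves (7). Conversely, (7) makes the ratio of the joint moment generating functions at any points of one window equal to one.

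It remains to show that $\lambda_k=\lambda_k'$ in the three cases. In case 1, unequal values would give the score with the larger variance a Gaussian factor. In case 2, comparing the zeros of smallest modulus shows that $\lambda_k'/\lambda_k$ does not depend on $k$. The ratio is one because $\gamma=\gamma'$ on $\Omega$. Case 3 is immediate. ∎

***Proof of Theorem 2.*** Take $q_0$ from Claim 2. There is $q_1$ such that every standardized variable satisfying B.4 has
$$\max_{q_0\le q\le q_1}|\kappa_q(\xi)|\ge c. \tag{14}$$
Otherwise, by the exponential moment bound, a sequence of such laws would converge weakly, with all moments, to a law whose cumulants of order at least $q_0$ vanish. The limit has an exponential moment, so its characteristic function is the exponential of a polynomial. Marcinkiewicz's theorem (Lukacs, 1970) says that such a law is normal. Weak convergence to $N(0,1)$ implies convergence in Kolmogorov distance, which contradicts B.4.

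From (14), B.1 and B.3 we obtain
$$\max_{q\in\mathcal Q}d_g\ge c\ \text{ for an unpaired atom},\qquad \max_{q\in\mathcal Q}d_g\ge c\|x-y\|\ \text{ for a pair}. \tag{15}$$

Set $m_0=q_1$ and take $\tau$ from Claim 3. The risks are bounded, so we may assume that $n$ is large. By Claim 5, the true model $P$ lies in $\mathcal N$ with probability at least $1-1/n$. On this event, $A=2\mathcal R(P)+1$ has bounded second moment given the first half of the data. By (6),
$$k^{aq/2}\|D(\mathbf v_k)\|\le Aw_k^*,\qquad k\le K,$$
where $D$ compares $P$ with $\hat P$. Claims 3 and 4 now bound the eigenfunction loss, and for $\mathcal P_1$ and $\mathcal P_2$ also $\operatorname{dist}(\gamma,\mathcal L)^2$, by
$$CA^2\sum_kk^{-2a}\min(1,w_k^*)^2\le CA^2\Big(n^{-1}\sum_kk^{-(a+1)/2}+K^{1-2a}\Big)\le CA^2R_{n,m}(\epsilon).$$
Both quantities are bounded off this event. Their expectations are therefore at most $CR_{n,m}(\epsilon)$.

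Let $\|f\|_*^2=\sum_b\|f\|^2_{L^2(I_b^2)}$. On $\mathcal L$ we have $\|f\|_{L^2}\le C\|f\|_*$. For $\mathcal P_2$ this is (8). For $\mathcal P_1$ it holds because any covariance in the class has bounded norm and has $*$-norm at least $\lambda_1\|\phi_1\|^2_{L^2(I_1)}\ge M^{-2}$. Step 3 is an orthogonal projection, so $\|\hat\gamma-f\|_*\le\|\check\gamma-f\|_*$ for $f\in\mathcal L$. Hence
$$\|\hat\gamma-\gamma\|_{L^2}\le C\operatorname{dist}(\gamma,\mathcal L)+C\|\check\gamma-\gamma\|_*.$$
Claim 5 bounds the last term. ∎

For a filter $\mathbf v$ of index $k$ and a group $g$ of index $\ell$, define
$$\beta_g=\max\{|\langle v_0,x\rangle|,|\langle v_0,y\rangle|\},\qquad \pi_g=\max_i\prod_{j\ne i}\max\{|\langle v_j,x\rangle|,|\langle v_j,y\rangle|\},$$
$$\Lambda_g=\max(k/\ell,\ell/k),\qquad u_g=qV(k/\ell)^{aq/2}\pi_g.$$
Here $i,j$ range over $1,\dots,q-1$. Call $g$ *near* if $\beta_g>\rho$, and *far* otherwise.

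**Claim 1.** *Let $q\ge2(N+r+4)$.*

*(i) There are at most $8M/\rho^2$ near groups, each with $\Lambda_g\le C_1/\rho$. Moreover,*
$$\sum_{g\text{ far}}\Lambda_g^ru_g\le Cq(16C_0^a)^{-q/2}. \tag{16}$$

*(ii) Every group satisfies $k^{aq/2}\|A_g(\mathbf v)\|\le u_gd_g$.*

*(iii) Suppose that $\Lambda_g\le C_0$, and that $|\mathbf v(\cdot)|\ge1/2$ at the member of $g$ with the larger absolute coefficient. Then $d_g\le Cq(4C_0^a)^{q/2}k^{aq/2}\|A_g(\mathbf v)\|$.*

*(iv) For every model and every $p>0$,*
$$k^{aq/2}\|(1-\Pi_p)\Psi_q(\mathbf v)\|\le C_q(k/p)^r,\qquad k^{aq/2}\|\Pi_p\Psi_q(\mathbf v)\|\le C_q\,p/k. \tag{17}$$

*Proof.* (i) By (9), $\sum_g\beta_g^2\le8M$. By (11) and $r\ge a$, both $\Lambda_g$ and $(k/\ell)^a$ are at most $C_1/\beta_g$. This proves the statements about near groups. For a far group, $\pi_g\le V^N\beta_g^{q-2-N}$, and so
$$\Lambda_g^ru_g\le qV^{N+1}C_1^{r+q/2}\beta_g^{q/2-r-2-N}\le Cq(C_1\rho)^{q/2}\beta_g^2.$$
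Summation gives (16).

(ii) Write
$$A_g(\mathbf v)=(\alpha-\alpha')\mathbf v(x)x+\alpha'\{\mathbf v(x)x-\mathbf v(y)y\}. \tag{18}$$
We have $|\mathbf v(x)|\le V\pi_g$. Replacing $x$ by $y$ in one factor at a time bounds the norm of the expression in braces by $qV\pi_g\|x-y\|$.

(iii) By symmetry assume $|\alpha|\ge|\alpha'|$, and put $e=\|A_g(\mathbf v)\|$. Projecting $A_g(\mathbf v)$ onto the orthogonal complement of $y$ gives $|\alpha|\|x-y\|\le2\sqrt2\,e$. Then (18) gives $|\alpha-\alpha'|\le2(1+2\sqrt2\,qV\pi_g)e$. Now use $\pi_g\le V^N2^q$ and $\ell\le C_0k$.

(iv) Compare the model with itself, so that the groups are indexed by its atoms. Then $k^{aq/2}|\alpha_l\mathbf v(x_l)|\le C_qu_l$, and (i) gives $\sum_l\Lambda_l^ru_l\le C_q$. Apply (10) to each term of $\Psi_q(\mathbf v)=\sum_l\alpha_l\mathbf v(x_l)x_l$. ∎

The next claim is the Lipschitz bound. It does not assume that the two models are close, or that any cumulant is nonzero.

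**Claim 2.** *There is $q_0$ with the following property. Let $q\ge q_0$ and let $w$ be admissible. If $k^{aq/2}\|D(\mathbf v)\|\le w_k$ for every filter of index $k\le K$, then $d_g\le C_qw_{\ell(g)}$ for every group.*

*Proof.* The quantity $S=\sup_gd_g/w_{\ell(g)}$ is finite. Fix $g$, let $z$ be its atom with the larger absolute coefficient, and let $k$ be the index of $z$. If $k>K$, then $w_{\ell(g)}\ge C_0^{-r}$, so $d_g/w_{\ell(g)}\le C_q$.

If $k\le K$, take the filter for $z$ against all atoms of all other near groups. This list is eligible by Claim 1(i) and the definition of the pairing. Those groups contribute nothing to $D(\mathbf v)$. Admissibility gives $w_{\ell(g')}\le\Lambda_{g'}^rw_k$ for every group $g'$. Claim 1(i)–(ii) therefore yields
$$k^{aq/2}\|A_g(\mathbf v)\|\le w_k+\sum_{g'\text{ far}}u_{g'}d_{g'}\le w_k\{1+Cq(16C_0^a)^{-q/2}S\}. \tag{19}$$
By Claim 1(iii) and $w_k\le C_0^rw_{\ell(g)}$,
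$$d_g/w_{\ell(g)}\le C_q+Cq^22^{-q}S.$$
Choose $q_0\ge2(N+r+4)$ so that $Cq^22^{-q}\le1/4$ for all $q\ge q_0$. Then $S\le C_q+S/4$. ∎

The filters in that proof depend on both models. After screening, the $K$ pilot filters are enough. This is what removes the cost of the nets from the final rate.

**Claim 3.** *For a sufficiently small constant $\tau$ the following holds. Let $P,P'\in\mathcal N$, let $q\in\mathcal Q$, and let $w$ be admissible. If $k^{aq/2}\|D(\mathbf v_k)\|\le w_k$ for all $k\le K$, then $d_g\le Cw_{\ell(g)}$ for every group.*

*Proof.* Let $\tau\le1/L_1$. Consider any two members of $\mathcal N$, any order in $\mathcal Q$, and $k\le K$. Their form $D$ is bounded by $2\tau k^{-aq/2}$ on the net. By multilinearity, its norm on $E(k,1/\tau)$ is at most $4\tau k^{-aq/2}$. Together with (17) at $p=k/\tau$ and $p=\tau k$, this gives $k^{aq/2}\|D(\mathbf v)\|\le C\tau$ for every filter of index $k$.

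Apply Claim 2 with the weights $C\tau+(k/K)^r$, and then (15). For small $\tau$, every group of index at most $\tau K$ is a pair with $\|x-y\|\le\eta:=C\tau$, where $C$ does not depend on $\tau$. Use this for $P$ and $P'$, and again for $P$ and the pilot. Every $(P,P')$-group of index at most $\tau K$ is then a pair whose two members lie within $2\eta$ of one pilot atom, in the distance $\Delta$.

Define $S$ as in Claim 2, and fix $g$. If $\ell(g)>\rho\tau K/(C_0C_1)$, then $d_g/w_{\ell(g)}$ is bounded by a constant depending on $\tau$. Otherwise let $z_k$ be the pilot atom close to $g$, and use the filter $\mathbf v_k$. We have $k\le K$ and $\Lambda_g\le C_0$. For small $\eta$, also $|\mathbf v_k(\cdot)|\ge(1-2V\eta)^q\ge1/2$ at both members of $g$.

Any other near group $g'$ has index at most $C_1k/\rho\le\tau K$, so it is close to a pilot atom $z_j$. For small $\eta$, (9) gives $j\ne k$, and $|\langle v_0,z_j\rangle|>\rho-4\eta>\rho/2$. Two entries of $\mathbf v_k$ thus annihilate $z_j$. At least one of them occurs in each product defining $\pi_{g'}$, so $\pi_{g'}\le2V^q\eta$.

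By Claim 1(i)–(ii), these groups add at most $C\eta Sw_k$ to the right side of (19), with $C$ independent of $\tau$. The rest of that argument gives $S\le C(\tau)+(1/4+C\eta)S$. Choose $\tau$ so small that $C\eta\le1/4$. ∎

**Claim 4.** *Let $P,P'\in\mathcal C$ and let $w$ be admissible. Suppose that $d_g\le w_{\ell(g)}$ for all groups, all windows and all $q\in\mathcal Q$. Then*
$$\sum_k\lambda_k^2\inf_{l,\pm}\|\phi_k\pm\phi_l'\|^2_{L^2[0,1]}\le C\sum_kk^{-2a}\min(1,w_k)^2.$$
*For $\mathcal C=\mathcal P_1$ or $\mathcal P_2$, the same bound holds for $\operatorname{dist}(\gamma,\mathcal L)^2$, with $\mathcal L$ built from $P'$.*

*Proof.* Let $k_*$ be the last $k$ with $w_k\le c_*$, for a small constant $c_*$. If there is no such $k$, the claim is trivial. For $k\le k_*$, (15) gives on each window an index $l_b$ and a scalar $t_b$ with
$$\|\phi_k-t_b\phi'_{l_b}\|_{L^2(I_b)}\le Cw_k,\qquad |t_b|\ge M^{-1/2}.$$
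Hence $\|t_b\phi'_{l_b}-t_{b+1}\phi'_{l_{b+1}}\|_{L^2(J_b)}\le Cw_k$. For small $c_*$, B.3 forces $l_b=l_{b+1}$, and then $|t_b-t_{b+1}|\le Cw_k$.

Call the common index $l(k)$. Both eigenfunctions have unit norm on $[0,1]$, so a suitable sign makes $\psi_k=\pm\phi'_{l(k)}$ satisfy $\|\phi_k-\psi_k\|_{L^2[0,1]}\le Cw_k$. This proves the first bound. By orthonormality, $k\mapsto l(k)$ is injective.

Write $\phi_k\otimes\phi_k-\psi_k\otimes\psi_k=(\phi_k-\psi_k)\otimes\phi_k+\psi_k\otimes(\phi_k-\psi_k)$. Orthonormality gives
$$\Big\|\gamma-\sum_{k\le k_*}\lambda_k\psi_k\otimes\psi_k\Big\|^2\le C\sum_{k\le k_*}\lambda_k^2w_k^2+C\sum_{k>k_*}\lambda_k^2. \tag{20}$$
This settles $\mathcal P_2$.

For $\mathcal P_1$, use (14) to choose $q\in\mathcal Q$ with $|\kappa_q(\xi_1)|\ge c$, and put $\vartheta=|\kappa_q(\xi_1')/\kappa_q(\xi_1)|^{2/q}$. Let $k\le k_*$. On $I_1$, the ratios $|\alpha'_{l(k)}/\alpha_k|$ and $\|\psi_k\|/\|\phi_k\|$ are both $1+O(w_k)$. Hence
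$$\vartheta\lambda'_{l(k)}=\lambda_k\{1+O(w_k)\}.$$
Taking $k=1$ shows that $\vartheta\le C$. By (15), each $P'$-atom of index $l\le k_*/C_0$ has a partner, whose index is at most $k_*$. The indices not of the form $l(k)$ therefore contribute at most $Ck_*^{1-2a}\le C\sum_{k>k_*}k^{-2a}$ to $\|\vartheta\gamma'\|^2$. With (20), this gives the bound for $\|\gamma-\vartheta\gamma'\|^2$. ∎

**Claim 5.** *For large $n$, $\mathbb P(P\notin\mathcal N)\le1/n$. Given the first half of the data and any pilot, $\mathbb E\mathcal R(P)^2\le C$. Finally, $\mathbb E\|\check\gamma-\gamma\|_*^2\le C(n^{-1}+K^{1-2a})$.*

*Proof.* *Mean and variance of (4).* Given the curves, the $Z_j(v_j)$ are independent. The conditional mean of $Z_j(v)$ is $\sum_k\lambda_k^{1/2}\tilde\xi_k\langle v,\phi_k\rangle$, where $\tilde\xi_k=\sum_i\omega^i\xi_{ik}$. The $\tilde\xi_k$ are independent, and their laws are invariant under multiplication by $\omega$. So $\mathbb E\tilde\xi_k^j=0$ for $1\le j<q$, and $\mathbb E\tilde\xi_k^q$ equals the $q$th cumulant of $\tilde\xi_k$, which is $q\kappa_q(\xi_k)$. Thus $\mathbb EU_q=\Psi_q$.

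The conditional variance of $Z_j(v)$ is at most $Cm^{-1}\sum_i\int v^2(X_i^2+\sigma^2)$. Rosenthal's inequality and B.4 give $\|\sum c_k\xi_k\|_{L^{2q}}\le C\|c\|_{\ell^2}$. With B.1–B.2, this also gives $\sup_t\mathbb E|X(t)|^{2q}\le C$. Hölder's inequality now yields
$$\mathbb EU_q(v_1,\dots,v_q)^2\le C\prod_j\{\operatorname{Var}\langle v_j,X\rangle+\|v_j\|^2/m\}. \tag{21}$$

Let $v\in E(k,1/\tau)$. By duality, (3) and B.2,
$$\sum_{l\le p}\langle v,\phi_l\rangle^2\le C\min\{1,(p/k)^{2r}\}\|v\|^2.$$
Summing over dyadic $p$ and using $2r>a$ gives $\operatorname{Var}\langle v,X\rangle\le Ck^{-a}\|v\|^2$. Also $\sum_j\operatorname{Var}\langle e_j,X\rangle\le\sum_k\lambda_k\le C$.

*Median of means.* Suppose that each copy has total variance at most $s^2$ and that there are $n_0$ blocks. By Chebyshev's inequality, a block mean has squared error above $Ctn_0s^2/n$ with probability at most $1/t$. If more than half of the block means are within some distance of the target, the selected one is within three times that distance. Hence
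$$\mathbb P(\text{squared error}>Ctn_0s^2/n)\le(4/t)^{n_0/2}. \tag{22}$$

*Step 1.* There are at most $e^{CK}$ statistics, and $1+K^a/m\le Cn^\epsilon$. Apply (21) and (22) with a large constant $t$. With probability at least $1-1/n$, every squared error is at most
$$Ck^{-aq}(K+\log n)\,n^{q_1\epsilon-1}.$$
Since $q_1\epsilon<1-1/(2a-1)$, this is below $\tau^2k^{-aq}$ for large $n$.

*Step 2.* We first check that, for $k\le K$,
$$W_k:=(1+k^a/m)^{q_1}(1+K/m)^2\le C\{k^{(a-1)/4}+nK^{-2r}\}. \tag{23}$$
Always $W_k\le Cn^{2q_1\epsilon}=Cn^{(a-1)/(16ar)}$. If $K\le n^{1/(4r)}$, then $nK^{-2r}\ge n^{1/2}$ and (23) follows. If $K>n^{1/(4r)}$, then $m\ge cK^an^{-\epsilon}\ge cK$. In that case $W_k\le C$ when $k^a\le m$, while $k^a>m$ implies $k\ge cn^{1/(4ar)}$. Either way (23) holds.

The statistic in Step 2 has mean $\Pi_K\Psi_q(\mathbf v_k)$ and total variance $s_k^2\le Ck^{-a(q-1)}W_k$. By (23),
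$$k^{aq}\log(2k)\,s_k^2/n\le C(w_k^*)^2.$$
By (17), its bias multiplied by $k^{aq/2}$ is at most $Cw_k^*$. For $t\ge8$, (22) therefore gives
$$\mathbb P\{\mathcal R(P)^2>Ct\}\le C\sum_k(4/t)^{2+2\log_2k}\le Ct^{-2}.$$
This tail is integrable.

*Step 3.* By (21), and (23) with $k=1$, the variance of $\check\gamma_b$ is at most $C(1+K/m)^2/n\le C(n^{-1}+K^{-2r})$. By (10), its squared bias is at most
$$C\sum_k\lambda_k^2\|(1-\Pi_K)\phi_k\|^2\le C\sum_kk^{-2a}\min\{1,(k/K)^{2r}\}\le CK^{1-2a}.\qquad∎$$

***Proof of Theorem 3.*** Assume $\epsilon\le1$ and fix an integer $\nu>\max(m_1,12/\epsilon)$. Constants in this proof depend on $\nu$ and not on $M$.

*Construction.* We use pairwise disjoint intervals of a common small length $2h$, arranged in channels.

- Channel $0$ has one interval, which meets no window other than $I_1$.
- Each of the channels $1,\dots,\nu+1$ has one interval in every overlap.
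- For each $\mathbf u\in\{\pm1\}^\nu$, channel $\mathbf u$ has one interval in $I_B\setminus I_1$.

Take $\chi\in C_c^\infty(0,2h)$ with $\sum_j\chi^2(\cdot+jh)=1$. For a channel $i$ and an integer $p\ge1$, translate $\chi(t)\cos(2\pi pt/h)$ to each interval of the channel. Let $f_{i,p}$ be the normalized sum of these translates. The $f_{i,p}$ are orthonormal. Define
$$\phi^\pm_{p,\mathbf u}=\varsigma\Big\{\pm u_1\cdots u_\nu f_{0,p}+\sum_{i=1}^\nu u_if_{i,p}+f_{\nu+1,p}\Big\}+\sum_{\mathbf u'}O_{\mathbf u\mathbf u'}f_{\mathbf u',p}.$$
The Gram matrix $\Sigma$ of the expressions in braces depends on neither $p$ nor the sign. Take $\varsigma>0$ so small that $O=(\mathrm{Id}-\varsigma^2\Sigma)^{1/2}$ is positive definite. Any choice of one sign for each $p$ then gives an orthonormal system. List it in order of increasing $p$, so that $k\asymp p$. Use eigenvalues $p^{-a}$, mean zero, and scores uniform on $\{\pm1\}$.

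For large $M$ these models lie in $\mathcal P_1\cap\mathcal P_2$. Conditions B.1 and B.4 are clear. Condition B.2 follows from integration by parts and Bernstein's inequality for trigonometric polynomials. For B.3, restrict to the intervals assigned to $J_b$. There, different values of $p$ give orthogonal functions, and the vectors $(\mathbf u,1)$ are pairwise nonproportional. Condition (8) follows by restricting to the channels $\mathbf u'$, since $O$ is invertible.

Let $P$ have all signs positive. Let $P'$ have negative signs exactly for $p_0\le p<2p_0$. The part of $\gamma-\gamma'$ between channel $0$ and the channels $\mathbf u'$ gives
$$\|\gamma-\gamma'\|_{L^2}^2\ge cp_0^{1-2a}. \tag{24}$$

*Comparison of the laws.* The models coincide on every window except $I_1$. There, frequency $p$ contributes $\varsigma p^{-a/2}\sum_{i=0}^{\nu+1}\zeta_if_{i,p}$, where
$$\zeta_0=\pm\sum_{\mathbf u}u_1\cdots u_\nu\,\xi_{p,\mathbf u},\qquad \zeta_i=\sum_{\mathbf u}u_i\,\xi_{p,\mathbf u}\quad(1\le i\le\nu),\qquad \zeta_{\nu+1}=\sum_{\mathbf u}\xi_{p,\mathbf u}.$$
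Relabel the scores by reversing the $i$th coordinate of $\mathbf u$. This preserves their joint law and changes the signs of $\zeta_0$ and $\zeta_i$ only. The two choices of sign therefore give the same law once any one of $\zeta_1,\dots,\zeta_\nu$ is deleted.

This has two consequences. First, fewer than $\nu$ visits always miss one of the channels $1,\dots,\nu$, so for $m\le m_1$ the data have the same law under $P$ and $P'$. With $p_0=1$, (24) gives the constant lower bound. Second, all joint moments of the $\zeta_i$ of order below $\nu$ agree. In particular, $\gamma=\gamma'$ on $\Omega$.

Now let $m\le n$, and condition on the visit times of one subject. For $p\ge p_0$, frequency $p$ contributes vectors $Z,Z'\in\mathbb R^m$ under the two models. Their norms are at most $\varrho=C(mp_0^{-a})^{1/2}$, and their moments of order below $\nu$ agree. Let $F,F'$ be their densities after adding the errors, and let $\varphi$ be the standard normal density on $\mathbb R^m$. Expanding the exponential in $\int\varphi(y-z)\varphi(y-z')/\varphi(y)\,dy=e^{\langle z,z'\rangle}$ gives, for $\varrho\le1$,
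$$\Big(\int|F-F'|\Big)^2\le\int\frac{(F-F')^2}{\varphi}=\sum_{j\ge\nu}\frac{\|\mathbb EZ^{\otimes j}-\mathbb EZ'^{\otimes j}\|^2}{j!}\le C\varrho^{2\nu}.$$

Change one frequency and one subject at a time. The total variation distance between the two full samples is then at most $Cnp_0\varrho^\nu$. Take $p_0=\lceil C_*(mn^{\epsilon/2})^{1/a}\rceil\le2C_*n^2$. For large $C_*$ we have $\varrho\le1$, and the distance is at most
$$CC_*^{1-a\nu/2}n^{3-\epsilon\nu/4}\le1/2.$$
Le Cam's two-point inequality and (24) give the lower bound $cm^{-(2-1/a)}n^{-\epsilon}$. When $m>n$, this term is below $c/n$.

*The parametric term.* Keep the eigenfunctions of $P$, and give the scores the law of $(\xi+\xi^*)/\sqrt2$, with $\xi$ uniform on $\{\pm1\}$ and $\xi^*$ an independent standard normal variable. This law satisfies B.4 for large $M$ and has finite Fisher information for scale. Changing $\lambda_1$ by a small multiple of $n^{-1/2}$ keeps the total variation distance below $1/2$, even for complete curves. A second application of Le Cam's inequality gives the bound $c/n$. ∎
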